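# Limits of the Decoding-Chain Lower Bound for Pliable Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a pliable-index-coding problem with $m$ messages, in which each receiver wants one new message, the decoding-chain lower bound on the optimal broadcast rate is $m-L^*$. Here $L^*$ is the number of messages that a decoding chain can be forced to skip. The bound is tight when at most four receivers are absent. We ask whether many forced skips guarantee that many transmissions can be saved, and show that they do not. For every $m$, there is a problem with optimal rate $m-1$ and with $L^*$ at least a constant fraction of $m$. More generally, among problems in which at most $s\ge1$ transmissions can be saved, the smallest value of the bound lies between $m/(s+1)-1$ and $m/(s+1)^c$, for an absolute constant $c>0$. The results cover linear and non-linear codes over all finite fields.

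## I. Introduction

Pliable index coding [2] is the variant of index coding [1] in which a receiver is satisfied by any one message that it lacks. Sending all $m$ messages always works, so the optimal broadcast rate $\beta$ is at most $m$. We call $m-\beta$ the *saving*.

Most converses for this problem are built on decoding chains. Liu and Tuninetti [3] used them to solve symmetric problems. Ong, Vellambi, and Kliewer [4] allowed a chain to skip a message when it meets an absent receiver. With Sadeghi [5], [6], they sharpened this method to $\beta\ge m-L^*$, where $L^*$ is the number of skips that the receivers can force. They matched the bound for several nested families and for all problems with at most four absent receivers. In each of these cases, every forced skip is repaid by one saved transmission.

This paper asks how much of that relation holds in general: *if a problem allows a saving of only $s$, how many skips can it force?* Let $\Phi(m,s)$ be the smallest value of $m-L^*$ among problems with $m$ messages and saving at most $s$. We prove that, for an absolute constant $c>0$ and all positive integers $m$ and $s$,

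$$\frac{m}{s+1}-1<\Phi(m,s)\le\frac{m}{(s+1)^c}. \tag{1}$$

The left inequality comes from a simple code. The right inequality is our main result. It shows that a problem can force a constant fraction of its messages to be skipped while saving a single transmission. It can force 99% of them to be skipped while saving a number of transmissions that does not grow with $m$. Our examples use random choices and can have exponentially many present receivers. The constant $c$ that we obtain is very small, and we do not determine the best exponent.

The closest earlier result is due to Gadouleau [8, Thm. 4]. For every $r\ge2$ and every rational number in $(1,r]$, he constructed a closure operator with rank $r$ and with that number as its entropy. Through the correspondence in Section IV, his construction makes $L^*$ arbitrarily large with a saving of one. His theorem does not control the number of messages, which is the issue in (1). Blasiak, Kleinberg, and Lubetzky [9] used lexicographic products to construct index-coding problems whose rate exceeds the independence bound by a factor $m^{0.139}$. Their examples save almost all $m$ transmissions, so they concern the opposite regime.

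In the regime of small savings, unicast index coding behaves quite differently from (1). Seymour [10] showed that a digraph with fractional cycle-packing number at most $s$ has a feedback vertex set of size $O(s\log s\log\log s)$, for large $s$. Since each packed cycle saves a transmission, a unicast problem with bounded saving has an acyclic bound of $m-O(1)$.

Section II defines the problem, and Section III explains our ideas through an example. Section IV describes skipped messages by decoding rules and proves the left side of (1). Sections V and VI give the construction, which we apply in Section VII.

## II. Problem Formulation

We follow the formulation of [5], and write $[a:b]=\{a,\dots,b\}$. A sender has messages $X_1,\dots,X_m$, independent and uniform over $\mathbb F_q$. A receiver is identified with the set $H\subsetneq[1:m]$ of messages that it knows. A problem is a family $\mathbb U$ of *present* receivers. All other proper subsets of $[1:m]$ are *absent*.

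A *decoding choice* $D$ assigns to each $H\in\mathbb U$ a message $D(H)\notin H$. A code of length $\ell\ge0$ is a map $\mathsf E:\mathbb F_q^m\to\mathbb F_q^\ell$ such that, for some $D$, each $H\in\mathbb U$ can compute $X_{D(H)}$ from $\mathsf E(X)$ and $X_H$. The least length is $\beta_q$, and $\beta:=\inf_q\beta_q$.

Given $D$, the algorithm of [5] grows a *decoding chain* $C$ from $\emptyset$ to $[1:m]$, one message at a time:

- If $C$ is present, it adds $D(C)$.
- If $C$ is absent, it either *skips* any message outside $C$ by adding it to $C$, or adds $D(B)$ for a present receiver $B\subsetneq C$ with $D(B)\notin C$.

Let $S$ be the set of skipped messages. Minimising over all runs of the algorithm, define

$$L^*:=\max_D\min|S|.$$

Then $\beta_q\ge m-L^*$ for every $q$ [5].

## III. A Motivating Example

Consider the problem $\mathcal P_1$ with four messages whose absent receivers are $\emptyset$, $\{1\}$, $\{4\}$, $\{1,2\}$, and $\{1,3\}$. We abbreviate $\{1,4\}$ as $14$, and so on. The absent receivers are exactly the proper subsets that are closed under the implications

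$$2\to1,\qquad 3\to1,\qquad 14\to2,\qquad 14\to3,\qquad 23\to4. \tag{2}$$

This example has the tree shape of those in [8].

### A. The existing lower bound

Let each present receiver decode the conclusion of an implication that it violates. A chain can then leave an absent receiver only by skipping. The empty set is absent, and every message lies in some absent receiver, so two skips are forced. Skipping 1 and 4 suffices for any $D$. Hence $L^*=2$, and the bound gives $\beta_q\ge2$.

### B. A better lower bound

Fix a code, and let $h(A)$ be the conditional entropy of $X_A$ given $\mathsf E(X)$, in base $q$. Write $h(A|B)=h(A\cup B)-h(B)$. Monotonicity and submodularity give

$$h(1234)\le h(1)+h(4)+h(2|14)+h(3|14),$$
$$h(1234)\le h(12)+h(13)-h(1)+h(4|23).$$

Adding these, we get

$$2h(1234)\le h(2)+h(3)+h(4)+h(1|2)+h(1|3)+h(2|14)+h(3|14)+h(4|23). \tag{3}$$

Repeated decoding can stop only at an absent receiver or at the full set. So the last five terms, which correspond to (2), are zero. Thus $4-\ell\le h(1234)\le3/2$, and $\ell\ge3$. The code $(X_1+X_2,\,X_2+X_3,\,X_3+X_4)$ attains this length. Together with [5], this shows that five is the least number of absent receivers for which the bound can be loose.

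### C. Three ideas

In $\mathcal P_1$, the implications give a chain at most $1/2$ of the messages, whereas they remove $5/8$ of the terms in (3). We turn this gap into (1) in three steps.

(a) **Amplify the gap.** We iterate (3) and keep only the implications that win a vote with threshold between $1/2$ and $5/8$. The resulting rules are of little use to a chain, yet a small random sample of the messages carries almost all of their entropy.

(b) **Pass entropy through samples.** Suppose that a set of messages determines such a sample of a larger set. Then it nearly determines the larger set in entropy, although a chain gains only the sample. Repeating this step leads from sets of constant size to the whole message set, with a summable loss.

(c) **Reuse the messages.** We draw all of these sets at random from the same $m$ messages. Until a chain is nearly complete, it contains only a few of them, so its gains at different scales do not accumulate.

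## IV. Skipped Messages and Decoding Rules

A *rule* on a finite set $V$ is a pair of subsets, written $P\to Q$. Let $\mathcal R$ be a family of rules. A set $F$ is *closed* if $P\subseteq F$ implies $Q\subseteq F$ for every rule. Intersections of closed sets are closed. A set *spans* if its only closed superset is $V$. The *rank* $\tau(\mathcal R)$ is the least size of a spanning set.

In a sequence of distinct elements, call $v$ *free* if there is a rule $P\to Q$ such that $v\in Q$ and all of $P$ occurs before $v$. The non-free elements of an ordering of $V$ span. Conversely, a spanning set can be followed by the remaining elements in an order that makes them all free. Therefore

$$|V|-\tau(\mathcal R)=\text{the largest number of free elements in an ordering of }V. \tag{4}$$

A *polymatroid* is a non-decreasing submodular set function $h$ with $h(\emptyset)=0$. It *obeys* $\mathcal R$ if $h(Q|P)=0$ for every rule. In that case, $h(\cdot|W)$ also obeys $\mathcal R$, for every $W$. For any sets $B_x\subseteq V$, the function $A\mapsto h(\bigcup_{x\in A}B_x)$ is again a polymatroid. Inequality (3) holds for every polymatroid on four elements.

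When $V=[1:m]$, let $\mathcal P(\mathcal R)$ be the problem whose absent receivers are the closed sets other than $V$. For any problem and decoding choice $D$, let $\mathcal R_D$ consist of the rules $H\to\{D(H)\}$ for $H\in\mathbb U$.

**Lemma 1.**

(a) For any problem and any $D$, we have $\min|S|=\tau(\mathcal R_D)$.

(b) The problem $\mathcal P(\mathcal R)$ has $L^*=\tau(\mathcal R)$.

(c) For every code of length $\ell$ for $\mathcal P(\mathcal R)$, there is a polymatroid $h$ obeying $\mathcal R$ with $h(V)\ge m-\ell$ and $h(v)\le1$ for all $v\in V$.

*Proof:* (a) In any run, the messages that are not skipped are free for $\mathcal R_D$, so $S$ spans. Conversely, let $S'$ span. If the chain $C$ is not closed, the algorithm can extend it without skipping. If $C\ne V$ is closed, then it is absent and does not contain $S'$, so we can skip a message of $S'$. This run has $S\subseteq S'$.

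(b) A set closed under $\mathcal R_D$ is not present, so it is closed under $\mathcal R$. Hence $\tau(\mathcal R_D)\le\tau(\mathcal R)$ for all $D$. Now, for each present $H$, pick a rule $P\to Q$ with $P\subseteq H$ and $Q\not\subseteq H$, and choose $D(H)\in Q\setminus H$. For this $D$, the two families have the same closed sets, and hence the same rank.

(c) Take $h$ as in Section III-B. It is a polymatroid with the stated bounds. Given a rule $P\to Q$, let $F\supseteq P$ be the set of all messages determined by $\mathsf E(X)$ and $X_P$. If receiver $F$ were present, it would decode a message outside $F$, contradicting the definition of $F$. So $F$ is closed, which gives $Q\subseteq F$ and $h(Q|P)=0$. ∎

**Remark 1.** By (4) and Lemma 1(a), $m-L^*$ is the minimum over $D$ of the acyclic bound for index coding [1], [11]. Our results therefore also limit every converse that exhibits an acyclic subproblem for each $D$, such as the nesting-number bound [7].

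Forced skips do guarantee some saving when they cover most of the messages.

**Theorem 1.** Every problem satisfies, for every $q$,

$$m-\beta_q\ge\left\lfloor\frac{m}{m-L^*+1}\right\rfloor .$$

*Proof:* Let $n$ be the right-hand side, and let $D$ attain $L^*$. Choose $n$ disjoint sets $U_1,\dots,U_n$, each of size $m-L^*+1$. The complement of $U_i$ has $L^*-1$ elements, so it does not span for $\mathcal R_D$. Hence there is a non-empty $A_i\subseteq U_i$ whose complement is closed.

We use the cyclic codes of [4]. Send all messages outside $\bigcup_iA_i$ uncoded. For each $A_i$, send the $|A_i|-1$ sums of consecutive messages in $A_i$. The total length is $m-n$. A receiver that learns no new message must know all the uncoded messages, and either all or none of each $A_i$. It is then an intersection of closed sets, so it is not present. ∎

## V. Rules with Few Free Elements and Small Samples

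We first amplify the example. The iteration below is the lexicographic product of [9], with a threshold that decides which rules to keep. Throughout, a *list* may contain repetitions.

**Lemma 2.** Let $t\ge1$ and $\rho=e^{-t/128}$. There are rules on $G^0=[1:4]^t$, and a list $\Omega$ of at most $\rho8^t$ elements of $G^0$, such that:

(a) every sequence of distinct elements contains at most $\rho4^t$ free elements;

(b) every polymatroid obeying the rules satisfies $2^th(G^0)\le\sum_{x\in\Omega}h(x)$.

*Proof:* Represent each of the eight terms $h(x|A)$ on the right of (3) by the pair $(x,A)$. Five of these pairs have $A\neq\emptyset$, and they are the rules (2). For a word $p$ over $[1:4]$, let $\langle p\rangle$ be the set of words in $G^0$ with prefix $p$. For a sequence $\omega=((x_1,A_1),\dots,(x_t,A_t))$ of these pairs, put

$$x_\omega=x_1\cdots x_t,\qquad P_\omega=\bigcup_{l=1}^t\ \bigcup_{a\in A_l}\langle x_1\cdots x_{l-1}a\rangle .$$

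Apply (3) to the sets $\langle1\rangle,\dots,\langle4\rangle$. Then apply it to the four parts of each resulting term, keeping that term's conditioning. After $t$ rounds, every polymatroid is seen to satisfy

$$2^th(G^0)\le\sum_\omega h(x_\omega|P_\omega). \tag{5}$$

Include the rule $P_\omega\to\{x_\omega\}$ whenever at least $9t/16$ of the sets $A_l$ are non-empty. Let $\Omega$ list $x_\omega$ for all other $\omega$. Then (5) gives (b). By Hoeffding's inequality [12],

$$|\Omega|=8^t\Pr[\mathrm{Bin}(t,5/8)<9t/16]\le\rho8^t.$$

For (a), extend the sequence to an ordering of $G^0$. For each word $p$ of length less than $t$, order the letters $a\in[1:4]$ by the position of the last element of $\langle pa\rangle$. Mark $pa$ if $a$ is free in this order under (2). The rules (2) have rank two, so at most two of the four words are marked, by (4). Add marks so that exactly two are.

Suppose that $x_\omega$ is free because of the rule for $\omega$, and that $A_l\ne\emptyset$. For each $a\in A_l$, all of $\langle x_1\cdots x_{l-1}a\rangle$ precedes $x_\omega$, which belongs to $\langle x_1\cdots x_l\rangle$. So $x_1\cdots x_l$ is marked. Every free word therefore has at least $9t/16$ marked prefixes. For a uniformly random word, the number of marked prefixes has distribution $\mathrm{Bin}(t,1/2)$. Hoeffding's inequality now gives (a). ∎

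The next lemma extracts the form that we need. It combines two standard devices: removing a densest subset, and the geometric decay in the greedy method for submodular functions [13].

**Lemma 3.** There is an absolute constant $b_1$ with the following property. For every $\eta\in(0,1/2]$, there are rules on a non-empty set $G$, and a list $W_1,\dots,W_R$ of subsets of $G$, such that:

(a) in every sequence of distinct elements, at most a fraction $\eta$ are free;

(b) $|W_r|\le\eta|G|$ for all $r$;

(c) every polymatroid obeying the rules satisfies $\frac1R\sum_{r=1}^Rh(G|W_r)\le e^{-1/\eta}h(G)$;

(d) $R$ is a power of two, and both $|G|$ and $\log_2R$ are at most $\eta^{-b_1}$.

*Proof:* Apply Lemma 2 with $t=\lceil128\ln(8/\eta^2)\rceil$, so that $\rho\le\eta^2/8$. For $F\subseteq G^0$, let $g(F)$ be the largest number of free elements in an ordering of $F$. Fix an $F$ that maximises $g(F)-\eta|F|$. Comparing with the empty set gives $\eta|F|\le g(F)\le\rho4^t$. Hence $G:=G^0\setminus F$ has at least $4^t/2$ elements. Replace each rule $P\to Q$ by $P\setminus F\to Q\setminus F$.

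Suppose that a sequence of $n$ elements of $G$ contains $f$ free elements. Placing it after an optimal ordering of $F$ gives at least $g(F)+f$ free elements under the original rules. The choice of $F$ then implies $f\le\eta n$, proving (a).

If $h$ obeys the new rules, then $A\mapsto h(A\setminus F)$ obeys the original ones. Delete the elements of $F$ from $\Omega$. Pad the remainder with elements of $G$ to form a list $\Lambda$ whose length is the least power of two that is at least $\rho8^t$. Put $\sigma=|\Lambda|/2^t$. Then

$$1\le\rho4^t\le\sigma\le2\rho4^t\le\eta^2|G|/2 .$$

For $x$ drawn uniformly from $\Lambda$ and any $W\subseteq G$, Lemma 2(b) applied to $h(\cdot|W)$ gives $h(G|W)\le\sigma\,\mathbb E\,h(x|W)$. Consequently,

$$\mathbb E\,h(G|W\cup\{x\})=h(G|W)-\mathbb E\,h(x|W)\le(1-1/\sigma)\,h(G|W). \tag{6}$$

Let $d=\lceil\sigma/\eta\rceil\le2\sigma/\eta\le\eta|G|$. Let $W_1,\dots,W_R$ be the sets formed by the $R=|\Lambda|^d$ sequences of $d$ draws from $\Lambda$. This gives (b), and applying (6) $d$ times gives (c). Finally, $|G|\le4^t$ and $\log_2R\le3t\cdot4^t\le16^t$. Since $t=O(\log(1/\eta))$, we obtain (d). ∎

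## VI. A Layered Construction

### A. Parameters

Fix $\delta\in(0,1/2]$ and $m\ge4/\delta$, and let $V=[1:m]$. Put

$$\theta=\delta/4,\qquad \eta=\theta^2/36,\qquad T=4m/\theta,\qquad J=\lceil\log_2T\rceil .$$

For each $j\in[1:J]$, apply Lemma 3 with $\eta_j=\eta/(1+\ln j)$. This gives a set $G_j$ with rules, and a list $W_{j,1},\dots,W_{j,R_j}$. Let

$$K=\eta^{-b_1}\max_{j\ge1}\frac{(1+\ln j)^{b_1}}{\sqrt j},$$

so that $|G_j|\le K\sqrt j$ and $\log_2R_j\le K\sqrt j$. Let $N$ be the least power of two that is at least $32\cdot2^{3K^2}T$. Define

$$k=\left\lceil\frac{2K}{\theta}\ln\frac{8KN}{m}\right\rceil,\qquad w_j=\left\lceil\frac{2^jk}{|G_j|}\right\rceil,\qquad u_j=w_j|G_j| .$$

The number $K$ is polynomial in $1/\delta$, and $N/m\le256\cdot2^{3K^2}/\theta$. So, for an absolute constant $b_2$,

$$K\le k\le\delta^{-b_2}. \tag{7}$$

In particular, $k$ is bounded independently of $m$. From $|G_j|\le K\sqrt j\le2^jk$ and $2^j\ge j^{3/2}$, we get

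$$2^jk\le u_j\le2^{j+1}k,\qquad w_j\ge jk/K. \tag{8}$$

Since $3K\sqrt j-j\le9K^2/4$, we also have

$$32R_j^3\,T/2^j\le N. \tag{9}$$

As $2^j<2T$ for $j\le J$, this implies $R_j\le N$. Both are powers of two, so $R_j$ divides $N$.

### B. Layers and rules

Layer $j\in[1:J]$ is an $R_j$-regular bipartite multigraph with $N/R_j$ vertices on each side. We call its vertices *hubs*. In every layer, the edges are labelled by $[1:N]$. In addition, each hub numbers its own incident edges from $1$ to $R_j$.

A hub $Y$ in layer $j$ has one *block* $Y(x)\subseteq V$ for each $x\in G_j$. This block is non-empty, contains at most $w_j$ messages, and is assigned *weight* $w_j$. The blocks of $Y$ thus have total weight $u_j$. Blocks may overlap, and they are counted separately even if they coincide as sets. Write $Y(A)=\bigcup_{x\in A}Y(x)$.

**Lemma 4.** The multigraphs and blocks can be chosen so that:

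(a) in layer $j$, any set of $n\le T/2^j$ hubs contains both ends of at most $2n$ edges;

(b) for every $Z\subseteq V$ with $|Z|\ge\theta m$, the blocks disjoint from $Z$, over all layers, have total weight less than $T$.

*Proof:* See Appendix.

Fix such a choice. Suppose that edge $i$ of layer $j$ has ends $Y$ and $Y'$, which give it the numbers $r$ and $r'$. Define

$$B_j(i)=Y(G_j)\cup Y'(G_j),\qquad I_j(i)=Y(W_{j,r})\cup Y'(W_{j,r'}).$$

So $B_j(i)$ holds all the messages of the two hubs, and $I_j(i)$ holds one sample from each. Let $\mathcal R$ consist of three types of rules:

1. $Y(P)\to Y(Q)$, for each $j$, each hub $Y$ of layer $j$, and each rule $P\to Q$ on $G_j$;
2. $B_{j-1}(i)\to I_j(i)$, for $j\in[2:J]$ and $i\in[1:N]$;
3. $B_J(i)\to V$, for $i\in[1:N]$.

Two features of type 2 matter. A single edge supplies samples to both ends of the next edge, so the entropy does not double from layer to layer. Also, each hub is shared by many edges, so every layer needs only $N=O_\delta(m)$ edges.

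### C. The entropy is small

**Lemma 5.** Every polymatroid $h$ obeying $\mathcal R$ satisfies

$$(1-2\eta)\,h(V)\le\frac1N\sum_{i=1}^Nh(B_1(i)).$$

*Proof:* Let $a_j=\frac1N\sum_ih(B_j(i))$. The rules of type 3 give $a_J=h(V)$. For $j\ge2$, submodularity and the rules of type 2 give

$$h(B_j(i))\le h(B_{j-1}(i))+h\big(Y(G_j)\,\big|\,Y(W_{j,r})\big)+h\big(Y'(G_j)\,\big|\,Y'(W_{j,r'})\big).$$

Sum this over $i$. Each of the $2N/R_j$ hubs appears exactly once with each number $r\in[1:R_j]$. By the rules of type 1, the polymatroid $A\mapsto h(Y(A))$ obeys the rules on $G_j$. Lemma 3(c) and $h(Y(G_j))\le h(V)$ therefore give

$$a_j\le a_{j-1}+2e^{-1/\eta_j}h(V).$$

Now $e^{-1/\eta_j}=e^{-1/\eta}j^{-1/\eta}\le\eta j^{-2}$, and $\sum_{j\ge2}j^{-2}<1$. Hence $h(V)=a_J\le a_1+2\eta\,h(V)$. ∎

### D. The rank is large

**Lemma 6.** $\tau(\mathcal R)\ge(1-\delta)m$.

*Proof:* Fix an ordering of $V$, and let $Z$ consist of its last $\lceil\theta m\rceil\le2\theta m$ messages. Call a block *early* if it is disjoint from $Z$. Call a hub early if all of its blocks are early. By Lemma 4(b), the early blocks have total weight less than $T$.

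We count the free messages outside $Z$. If a rule makes such a message free, then every block in its premise is early.

*Type 1.* Fix a hub $Y$ in layer $j$. Call $x\in G_j$ *useful* if there are a rule $P\to Q$ on $G_j$ with $x\in Q$, and a message in $Y(x)\setminus Z$ that comes after all of $Y(P)$. Every message outside $Z$ that is free through a type-1 rule of $Y$ lies in $Y(x)$ for a useful $x$.

Form a sequence in $G_j$ as follows. First list the $n$ elements whose blocks are early, in the order of the last messages of those blocks, breaking ties arbitrarily. Then append the remaining useful elements. If $x$ is useful through $P\to Q$, then all blocks indexed by $P$ are early and end strictly before $Y(x)$ does. So $x$ is free in this sequence.

If there are $f$ useful elements, Lemma 3(a) gives $f\le\eta(n+f)$, and hence $f\le2\eta n$. This hub thus accounts for at most $2\eta nw_j$ messages, which is $2\eta$ times the weight of its early blocks. All hubs together account for at most $2\eta T$ messages.

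*Type 2.* Suppose that layer $j-1$ has $n$ early hubs. Then $nu_{j-1}<T$, so $n\le T/2^{j-1}$ by (8). By Lemma 4(a), at most $2n$ edges have two early ends. For each of them, Lemma 3(b) and (8) give

$$|I_j(i)|\le2\eta u_j\le8\eta u_{j-1}.$$

These rules account for at most $16\eta nu_{j-1}$ messages. Summing over the layers gives at most $16\eta T$.

*Type 3.* A hub in layer $J$ has weight $u_J\ge2^J\ge T$, so it is not early. These rules account for no message outside $Z$.

Including $Z$, the number of free messages is at most $2\theta m+18\eta T=4\theta m=\delta m$. The lemma follows from (4). ∎

## VII. Applications of Results

### A. Problems with a bounded saving

**Theorem 2.** There is an absolute constant $b\ge3$ such that, for every $m\ge1$ and $\delta\in(0,1/2]$, some problem with $m$ messages satisfies

$$m-L^*\le\delta m\qquad\text{and}\qquad\beta_q\ge m-\delta^{-b}\ \text{ for all }q.$$

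*Proof:* If $m<4/\delta$, let all receivers be absent. Then $L^*=m$ and $m-\delta^{-3}<0$.

Otherwise, take $\mathcal P(\mathcal R)$ with $\mathcal R$ from Section VI. Lemmas 1(b) and 6 give $m-L^*\le\delta m$. For a code of length $\ell$, take $h$ from Lemma 1(c). By (8), we have $h(B_1(i))\le|B_1(i)|\le2u_1\le8k$. Lemma 5 and (7) then give

$$m-\ell\le h(V)\le16k\le\delta^{-b_2-4}.\qquad∎$$

### B. Problems that save exactly one transmission

**Theorem 3.** There is an absolute constant $c_0\in(0,1)$ such that, for every $m\ge1$, some problem with $m$ messages has $L^*\ge c_0m$ and $\beta_q=m-1$ for all $q$. Conversely, every problem with $\beta=m-1$ has $L^*\le\lceil m/2\rceil$.

*Proof:* The converse follows from Theorem 1. The same theorem gives $\beta_q\le m-1$ whenever $L^*\ge1$, so for our examples we need only lower bounds on $L^*$ and $\beta_q$.

Run the construction of Section VI with $\delta=1/2$ on a set $V_0$ of $m_0\ge8$ messages. Then $k\le k_0$ and $N\le\lambda m_0$, for absolute integer constants $k_0$ and $\lambda$.

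Suppose first that $m\ge8(\lambda+1)$. Take $m_0=\lfloor m/(\lambda+1)\rfloor$ and $V_0\subseteq V=[1:m]$. There are at least $N$ messages outside $V_0$. Choose distinct ones $p_1,\dots,p_N$, and enlarge the family of rules by

$$\{p_i\}\to B_1(i)\quad(i\in[1:N]),\qquad V_0\to V.$$

Consider the problem defined by the enlarged family. For any code, the polymatroid of Lemma 1(c) has $h(B_1(i))\le h(p_i)\le1$. Applying Lemma 5 to its restriction to $V_0$ gives

$$m-\ell\le h(V)=h(V_0)\le\frac1{1-2\eta}<2.$$

Hence $\ell\ge m-1$.

Now let $S$ span for the enlarged family, and put

$$S_0=(S\cap V_0)\cup\bigcup_{i:\,p_i\in S}B_1(i).$$

Suppose that $S_0\subseteq F\subsetneq V_0$ for some $F$ closed under the original rules. Then $F\cup(S\setminus V_0)$ is a proper superset of $S$, or $S$ itself, that is closed under the enlarged family and differs from $V$. This is impossible. So $S_0$ spans $V_0$, and Lemma 6 gives $8k_0|S|\ge|S_0|\ge m_0/2$. By Lemma 1(b), $L^*\ge m_0/(16k_0)$, which is at least a constant multiple of $m$.

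For $m<8(\lambda+1)$, let $\emptyset$ be the only absent receiver. Then $L^*=1$ and $\beta_q=m-1$, which suffices when $c_0$ is small enough. ∎

### C. The trade-off between skips and savings

We can now prove (1).

**Theorem 4.** There is an absolute constant $c>0$ such that, for all positive integers $m$ and $s$,

$$\frac{m}{s+1}-1<\Phi(m,s)\le\frac{m}{(s+1)^c}.$$

*Proof:* If $\beta\ge m-s$, Theorem 1 gives $s+1>m/(m-L^*+1)$. This is the left inequality.

For $s\ge2^b$, apply Theorem 2 with $\delta=s^{-1/b}\le(s+1)^{-1/(2b)}$. For $1\le s<2^b$, Theorem 3 gives $\Phi(m,s)\le(1-c_0)m$. So any $c\in(0,1/(2b)]$ with $(2^b+1)^{-c}\ge1-c_0$ works. ∎

Theorem 4 leaves open whether $\Phi(m,s)=O(m/s)$, which would make the code of Theorem 1 optimal up to a constant factor in the worst case.

### D. Index coding with shared demands

The construction also applies to ordinary index coding when several receivers may want the same message. In that setting, the acyclic bound [11] is the length of a longest sequence of receivers in which each wants a message that no earlier one knows or wants.

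**Corollary 1.** For every $m\ge1$ and $\delta\in(0,1/2]$, there is an index-coding problem with $m$ messages, and possibly several receivers per message, whose acyclic bound is at most $\delta m$ and whose broadcast rate is at least $m-\delta^{-b}$ for every message alphabet and block length.

*Proof:* For $m<4/\delta$, take no receivers. Otherwise, for each rule $P\to Q$ of $\mathcal R$ and each $v\in Q\setminus P$, create a receiver that knows $P$ and wants $v$. Given an acyclic sequence of receivers, list their demands in order after all other messages. Each demand is then free, so (4) and Lemma 6 bound the length of the sequence by $\delta m$.

For any code, the conditional entropy given the broadcast, normalised by the entropy of one message, is a polymatroid that obeys $\mathcal R$ and has $h(v)\le1$. The proof of Theorem 2 gives $h(V)\le\delta^{-b}$, so the rate is at least $m-\delta^{-b}$. ∎

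Thus, once demands may be shared, the consequence of Seymour's theorem described in Section I fails even for a constant saving.

## References

[1] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[2] S. Brahma and C. Fragouli, "Pliable index coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 11, 2015.

[3] T. Liu and D. Tuninetti, "Tight information theoretic converse results for some pliable index coding problems," arXiv:1810.02451.

[4] L. Ong, B. N. Vellambi, and J. Kliewer, "Optimal-rate characterisation for pliable index coding using absent receivers," arXiv:1909.11847.

[5] L. Ong, B. N. Vellambi, J. Kliewer, and P. Sadeghi, "Improved lower bounds for pliable index coding using absent receivers," arXiv:1909.11850.

[6] L. Ong, B. N. Vellambi, P. Sadeghi, and J. Kliewer, "Performance bounds on pliable index coding using absent receivers," arXiv:2512.06312.

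[7] Tulasi Sowjanya B., V. Subramanian, and P. Krishnan, "Bounding the optimal length of pliable index coding via a hypergraph-based approach," arXiv:2208.10389.

[8] M. Gadouleau, "Entropy of closure operators," arXiv:1307.6059.

[9] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," arXiv:1108.2489.

[10] P. D. Seymour, "Packing directed circuits fractionally," *Combinatorica*, vol. 15, 1995.

[11] M. J. Neely, A. S. Tehrani, and Z. Zhang, "Dynamic index coding for wireless broadcast networks," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[13] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.

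[14] M. S. Pinsker, "On the complexity of a concentrator," in *Proc. 7th Int. Teletraffic Congr.*, 1973.

## Appendix

*Proof of Lemma 4:* (a) We use the usual counting argument for expanders [14], separately in each layer. Write $R=R_j$. Give each hub $R$ half-edges, and match the $N$ left half-edges to the $N$ right half-edges uniformly at random.

Fix a set of $n\le T/2^j$ hubs. It has at most $nR$ half-edges on each side. Any $2n$ specified left half-edges are all matched into the set with probability at most $(nR/N)^{2n}$. So the probability that some set of $n$ hubs contains at least $2n$ edges is at most

$$\binom{2N/R}{n}\binom{nR}{2n}\left(\frac{nR}{N}\right)^{2n}\le\left(\frac{e^3R^3n}{2N}\right)^n\le\left(\frac{e^3}{64}\right)^n<3^{-n}.$$

Here we used $\binom xy\le(ex/y)^y$ and (9). The sum over $n\ge1$ is less than one, so a suitable multigraph exists.

(b) Let each block of weight $w$ be the set of values of $w$ uniform draws from $V$, with all draws independent. Layer $j$ has $2(N/R_j)|G_j|\le2NKj$ blocks. Put $z=e^{-\theta k/(2K)}$. The definition of $k$ gives $z\le m/(8KN)\le1/2$. By (8),

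$$\sum_{\text{blocks}}e^{-\theta w/2}\le2NK\sum_{j\ge1}jz^j\le8NKz\le m .$$

Fix $Z$ with $|Z|\ge\theta m$, and let $M_Z$ be the total weight of the blocks disjoint from $Z$. A block of weight $w$ is disjoint from $Z$ with probability at most $e^{-\theta w}$. By independence,

$$\mathbb E\,e^{\theta M_Z/2}\le\prod_{\text{blocks}}\left(1+e^{-\theta w/2}\right)\le e^m .$$

Since $\theta T/2=2m$, Markov's inequality gives $\Pr[M_Z\ge T]\le e^{-m}$. There are at most $2^m$ sets $Z$, and $2^me^{-m}<1$. Hence some choice of blocks satisfies (b) for all $Z$ simultaneously. ∎
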